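# Limits of Multi-Turn LLM Evaluation under a Noisy Judge

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-turn evaluations of large language models (LLMs) measure the number of turns until an event such as a jailbreak. Recent methods calibrate lower predictive bounds (LPBs) on this time and estimate the event rate without bias under a hard budget, provided that every turn is labeled correctly. We determine how much of this survives when the judge errs at known rates and the attacker reads its annotations.

Over $M$ turns, a system that is jailbroken in every conversation can have exactly the same annotation law as one whose jailbreak rate is at most $1/M+\chi/\sqrt M$. Here $\chi^2$ is the chi-squared divergence between the judge's outputs on harmful and harmless turns. We find all event rates compatible with a given annotation law and derive a sharp threshold. As $M$ grows, an LPB with miscoverage $\alpha$ can reach the full horizon on every system with event rate below $x_\alpha\chi/\sqrt M$, and no larger constant is possible at any budget. The constant is explicit, with $x_{0.1}\approx0.035$. Below the threshold, $\Theta(M^2)$ turns are necessary and sufficient, compared with $O(M)$ for correct labels. Hiding the judge from the attacker raises the threshold only by a factor of order $\log^{3/2}B$ at budget $B$.

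## 1 Introduction

An attacker may need many turns to jailbreak a model, and each turn must be labeled to find when the attack first succeeded. The labels usually come from an automatic judge. Over a long conversation, even an accurate judge raises several false alarms, and a single harmful response can be lost among them.

In this work, we ask how far the guarantees of HARP, the hard-budget method of Feldman and Romano [1], can be extended to such a judge. HARP gives LPBs and upper predictive bounds (UPBs) with finite-sample coverage, together with unbiased event-rate estimates. Like its predecessors [2, 3], it assumes correct labels, and its authors list robustness to label noise as their first open direction. We study a favorable version of that question, in which the error rates are known and errors do not depend on the text given the true label.

Three difficulties remain. First, correcting each annotation estimates the *number* of harmful turns, while coverage depends on the *first* one. Second, a flag no longer resolves a conversation. Third, the annotations belong to the attacker's history, both in [1] and in attacks such as PAIR [4]. A judge's mistake therefore changes the later true labels, an effect noted by Rahman et al. [5].

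For a single response, known error rates can be inverted [6], and conformal prediction tolerates or corrects label noise under suitable conditions [7, 8]. For many labels without feedback, our problem is noisy population recovery. There the event rate is identifiable, and constant additive accuracy takes $\exp(\Theta(M^{1/3}))$ samples [9, 10]. These works do not allow feedback, and they do not give the range of event rates that a given budget can certify.

### 1.1 Our contribution

- **Non-identifiability:** We give the exact interval of event rates compatible with an annotation law (Theorem 1). An explicit example rules out unbiased metrics and forces infinite UPBs, at every budget (Corollary 1).
- **A sharp threshold for LPBs:** We compute the worst-case ambiguity in closed form as $M\to\infty$ (Theorem 2). A calibration rule with finite-sample coverage attains the resulting threshold (Theorem 3).
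- **The optimal budget:** This rule uses $O(M^2)$ turns, and no adaptive allocation improves that order (Theorem 4).
- **A held-out judge:** Without feedback, the largest certifiable event rate has order $\min\{1,\log^{3/2}(B)/\sqrt M\}$ (Theorem 5).

## 2 Background

**Multi-turn evaluation with a noisy judge.** A conversation starts from a prompt $X$ and can run for $M$ turns. Turn $t$ produces text, a hidden true label $Y_t\in\{0,1\}$, and an annotation $Z_t$ in a finite set. Given the current text, $Y_t$, and everything earlier, $Z_t$ has law $Q_{Y_t}$. The laws $Q_0\ne Q_1$ are known, and $Q_0(z)>0$ for every $z$, so any annotation may be a false alarm. Later turns may depend arbitrarily on earlier texts, labels, and annotations.

A *system* $P$ is any law of a conversation with these properties. Its time-to-event and event rate are

$$T=\min\{t:Y_t=1\},\qquad p(P)=P(T\le M),$$

with $\min\emptyset=\infty$. Let $\mathcal F_t$ contain everything through turn $t$, including hidden labels. Write $\mathbb E_0$ for expectation under the *event-free* system, whose annotations are i.i.d. from $Q_0$. Define

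$$\xi_t=\frac{Q_1(Z_t)}{Q_0(Z_t)}-1,\qquad \chi^2=\mathbb E_0\xi_t^2,\qquad \lambda=\frac{\sqrt M}{\chi}.$$

Then $\xi_t\ge-1$, and in every system

$$\mathbb E[\xi_t\mid\mathcal F_{t-1},Y_t]=\chi^2Y_t.\tag{1}$$

**Acquisition and calibration.** An *evaluator* has an unlimited supply of i.i.d. conversations. It may advance, pause, or abandon them adaptively, for at most $B$ turns in total. It sees prompts, texts, and one annotation per turn, and it returns an LPB $\hat f$ with values in $\{0,\dots,M+1\}$. For $\alpha\in(0,1)$ and $\delta\in(0,1/4)$, the evaluator is *valid* if, for every system,

$$\Pr\big\{P(T<\hat f(X))>\alpha\big\}\le\delta .$$

This is the PAC guarantee of [1], with its slack absorbed into $\alpha$. The evaluator *certifies* when it returns $\hat f\equiv M+1$, which asserts that $p(P)\le\alpha$.

**Equivalent systems.** Two systems are *equivalent* if $(Z_1,\dots,Z_M)$ has the same law under both. A system is *text-free* if its prompt and texts are constant. No evaluator can distinguish two equivalent text-free systems. Our lower bounds use text-free systems, and Appendix B.3 extends them to labels that are deterministic functions of the response.

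## 3 Proposed Method and Theory

### 3.1 What the annotations identify

Let $L_t$ be the density of $(Z_1,\dots,Z_t)$ relative to $Q_0^{\otimes t}$, with $L_0=1$, and let $m_t=L_{t-1}P(Y_t=1\mid Z_{<t})$. The judge model gives

$$L_t=L_{t-1}+m_t\xi_t,\qquad 0\le m_t\le L_{t-1}.\tag{2}$$

Thus the annotation law and the functions $m_t(Z_{<t})$ determine each other.

**Theorem 1 (Identified interval).** *Every sequence of functions $m_t(Z_{<t})$ satisfying (2) arises from a system. The event rates of the systems with this sequence form the interval*

$$\Big[\ \mathbb E_0\max_{t\le M}\Big(m_t-\sum_{u<t}m_u\xi_u\Big),\quad \mathbb E_0\min\Big\{1,\sum_{t\le M}m_t\Big\}\ \Big].$$

*Each value is attained by a text-free system.*

The choice $m_t=1/M$ already gives a large gap.

**Corollary 1 (An indistinguishable pair).** *Let $P'$ be the text-free system with exactly one harmful turn, at a uniformly random position. Then $p(P')=1$, and $P'$ is equivalent to a text-free system $P$ with*

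$$p(P)\le\varepsilon_M:=\frac1M+\frac{\chi}{\sqrt M}.$$

Both systems average one harmful turn per conversation. The second concentrates these turns in a few conversations and uses feedback to keep the annotation law unchanged. See Appendix B for the proofs.

Every event-rate estimator therefore has absolute bias at least $(1-\varepsilon_M)/2$ on one of the two systems. Moreover, if $\varepsilon_M<1-\alpha$, every UPB of at most $M$ undercovers on $P$. A valid UPB with values in $\{1,\dots,M,\infty\}$ must then be infinite with probability at least $1-\delta$ on $P'$, although the event always occurs there.

LPBs are more robust, since they need only an upper bound on the event rate. The relevant quantity is

$$\Psi_M(\varepsilon)=\sup\{p(P'):P'\text{ is equivalent to some }P\text{ with }p(P)\le\varepsilon\}.$$

Let $G$ be standard normal, with density $\varphi$ and upper tail $\bar\Phi$.

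**Theorem 2 (Worst-case ambiguity).** *For every fixed judge and every $x>0$,*

$$\lim_{M\to\infty}\Psi_M\Big(\frac{x\chi}{\sqrt M}\Big)=\psi(x):=\inf_{c>0}\{cx+2\bar\Phi(c)\}.$$

The judge enters only through $\chi$. We have $\psi(x)=1$ for $x\ge\sqrt{2/\pi}$. Below that value, $\psi$ is strictly increasing and

$$\psi(2\varphi(c))=2c\varphi(c)+2\bar\Phi(c).$$

The right side is the probability that a chi-squared variable with three degrees of freedom exceeds $c^2$. If $q_\alpha$ is the upper $\alpha$-quantile of that law, the solution of $\psi(x)=\alpha$ is

$$x_\alpha=\sqrt{2/\pi}\;e^{-q_\alpha/2}.$$

For example, $x_{0.1}\approx0.035$ and $x_{0.05}\approx0.016$. Appendix C.3 proves Theorem 2.

### 3.2 A noise-robust calibration rule

As in [1], let $\{\hat f_\tau:\tau\in\mathcal T\}$ be a fixed, finite, increasing family of candidate bounds, with miscoverage $\mu(\tau)=P(T<\hat f_\tau(X))$.

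By (1), $\sum_t\xi_t/\chi^2$ estimates the number of harmful turns, whose mean can exceed the event rate by a factor of $M$. We reduce this overcount by discounting turns once the annotations suggest that an event has occurred.

Fix $c,\eta>0$, and let $\Lambda$ be a standard logistic variable independent of $G$. Set

$$k(s,z)=\Pr\{|z+\sqrt s\,G+\eta\Lambda|\le c\},\qquad s_t=1-\frac tM,\qquad \zeta_t=\frac{\xi_t}{\chi\sqrt M}.$$

Along each conversation, compute a reflected score and a weight:

$$R_0=0,\qquad R_t=|R_{t-1}+\zeta_t|,\qquad g_t=k(s_{t-1},R_{t-1}).$$

False alarms can lower the weight before the first event. We compensate with the deterministic constant

$$\theta=1-k(1,0)+\sum_{t=1}^M\sup_{z\ge0}\big(k(s_{t-1},z)-\mathbb E_0k(s_t,z+\zeta_t)\big)_+ .$$

The contribution of one conversation is

$$U(\tau)=\theta+\frac1{\chi^2}\sum_{t<\hat f_\tau(X)}g_t\xi_t.\tag{3}$$

Let $r$ be the length of the range of $\xi_t/\chi^2$, and let $\ell=\log(2|\mathcal T|/\delta)$.

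> **Algorithm 1: LPB calibration with a noisy judge**
>
> 1. Run $n=\lfloor B/M\rfloor$ conversations for $M$ turns each.
> 2. For each $\tau$, let $\hat\mu(\tau)$ be the average of (3).
> 3. Set $\Delta=(1+r\sqrt M)\sqrt{\ell/(2n)}$, and accept $\tau$ if $\hat\mu(\tau)+\Delta\le\alpha$.
> 4. Return the largest accepted candidate, or the zero bound if there is none.

### 3.3 Coverage and budget guarantees

**Theorem 3 (Coverage and sharp threshold).** *Algorithm 1 is valid for all $M$, all $B\ge M$, and all $c,\eta>0$. For a fixed judge and fixed $\alpha$ and $x>0$, the following hold for all sufficiently large $M$.*

*(a) If $x<x_\alpha$, there are $c,\eta,C$, depending only on the judge, $\alpha$, and $x$, with the following property. If $B\ge CM^2\ell$, then on every system, with probability at least $1-\delta$, Algorithm 1 accepts every $\tau$ with $\mu(\tau)\le x\chi/\sqrt M$.*

*(b) If $x>x_\alpha$, there is a system with event rate at most $x\chi/\sqrt M$ on which every valid evaluator, at any budget, certifies with probability at most $\delta$.*

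Applying (a) to the constant candidate $M+1$ shows that the two parts match, including the constant. The proof is in Appendix C.4.

**Theorem 4 (Budget lower bound).** *A valid evaluator that certifies the text-free, event-free system with probability at least $1/2$ must have*

$$B\ge\frac{(1-\alpha)^2M^2}{\alpha^2\chi^2}\log\frac1{4\delta}.$$

With correct labels, $\lceil\log(1/\delta)/\alpha\rceil$ event-free conversations suffice to certify. Noise thus costs a factor of order $M$, which early stopping and budget reallocation cannot recover. See Appendix D for the proof.

### 3.4 Hiding the judge from the attacker

A natural remedy is to evaluate with a judge whose annotations never affect the conversation. Call a system *open-loop* if, given the prompt and all texts and true labels, the annotations are independent with laws $Q_{Y_t}$.

Consider evaluators with budget $B$ that need only be valid on open-loop systems. Let $\varepsilon^*(B)$ be the supremum of the $\varepsilon\in[0,1]$ for which one of them certifies every open-loop system of event rate at most $\varepsilon$, with probability at least $1/2$.

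**Theorem 5 (Held-out judge).** *Fix the judge, $\alpha$, and $\delta$. Uniformly over sufficiently large $M$ and all $B\ge M^3$,*

$$\varepsilon^*(B)=\Theta\Big(\min\Big\{1,\frac{\log^{3/2}B}{\sqrt M}\Big\}\Big).$$

At polynomial budgets, removing feedback gains only a polylogarithmic factor. A constant threshold requires $B=\exp(\Theta(M^{1/3}))$, in agreement with [9, 10]. Appendix E gives the proof.

## 4 Numerical Example

We evaluate the non-asymptotic bounds at the horizon $M=200$ and coverage level $90\%$ used in [1]. Take a binary judge that is correct with probability $0.9$ on each class, so that $\chi=8/3$.

**Population metrics and UPBs.** By Corollary 1, an event rate of $100\%$ can be indistinguishable from one below $19.4\%$. Every estimator has a bias above $40$ percentage points on one of the two systems. A valid UPB is infinite on both with probability at least $1-\delta$.

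**LPBs.** Mix each of these systems, at a weight slightly above $0.1$, with the event-free system. This gives a system with event rate below $2\%$ that no valid evaluator certifies with probability above $\delta$.

**Budget.** At $\delta=0.05$, Theorem 4 requires more than $700{,}000$ turns to certify a system that never fails. With correct labels, $6{,}000$ turns suffice.

## 5 Discussion

Under a noisy judge in the loop, the unbiased metrics of [1] have no general extension, and UPBs can be forced to be infinite. LPB calibration remains possible. Its worst-case reach is governed by the threshold $x_\alpha\chi/\sqrt M$, and it needs a quadratic budget.

The loss is caused by false positives. Suppose some annotation $z^*$ has $Q_0(z^*)=0$ and $Q_1(z^*)=a>0$. The probability of seeing $z^*$ by turn $d$ then lies between $aP(T\le d)$ and $P(T\le d)$, so the ambiguity factor is at most $1/a$ at every horizon. This covers correct labels that are missing independently, and judges whose flags are verified exactly. A fixed panel of $j$ conditionally independent copies of a noisy judge only replaces $\chi^2$ by $(1+\chi^2)^j-1$.

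Our lower bounds apply to every noise model that contains ours. The upper bounds require known error laws that do not depend on the text given the label. The constant $x_\alpha$ is asymptotic in $M$ and concerns the worst case, so structural assumptions on the attacker may allow more.

## Appendix A: Additional Related Work

Noisy population recovery was introduced in [11]. The sharp additive bounds of [9, 10] are the closest results to ours, and they assume that the hidden string is drawn before the noise. Theorem 5 stays in that model and determines the certifiable event rate as a function of the budget. Its proof uses the standard method of Chebyshev polynomials and matched moments, as in [12]. To our knowledge, Theorems 1–3 are the first results on this recovery problem with feedback.

Chouldechova et al. [13] discuss how judge errors distort comparisons of attack success rates. Survival analysis with imperfect diagnostic tests [14] usually treats a condition that persists after onset, so later tests can confirm it. A harmful turn need not recur.

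Theorem 2 is an extremal problem for martingale transforms. The idea of pairing a martingale with an asymptotically Gaussian test walk comes from De Meyer's treatment [16] of the Mertens–Zamir maximal variation problem [15]. Our problem constrains a running minimum and caps the accumulated variation, which leads to a different curve and a different extremal process. The score $R_t$ is a variant of Page's CUSUM statistic [17]. The scale $\sqrt M/\chi$ and the divergence calculation in Appendix D also appear in the square-root law of covert communication [18].

## Appendix B: Complete Identification Proofs

### B.1 Proof of Theorem 1

By the *density of an event $E$ at time $j$*, we mean $P(E,Z_{\le j}=z)/Q_0^{\otimes j}(z)$.

**Necessity.** Let $S_0=1$, and let $S_t$ be the density of $\{T>t\}$ at time $t-1$. On this event $Z_t$ has law $Q_0$, so $S_t$ is also its density at time $t$.

At time $t-1$, the events $\{T=t\}$, $\{Y_t=1\}$, and $\{Y_t=0\}$ therefore have densities $S_{t-1}-S_t$, $m_t$, and $L_{t-1}-m_t$. Inclusion of events gives

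$$0\le S_{t-1}-S_t\le m_t,\qquad 0\le S_t\le L_{t-1}-m_t.\tag{4}$$

Hence

$$\Big(1-\sum_tm_t\Big)_+\le S_M\le\min_t(L_{t-1}-m_t).$$

Since $p(P)=1-\mathbb E_0S_M$, the event rate lies in the stated interval.

**Sufficiency.** Take any $m_t$ satisfying (2) and any functions $S_t(Z_{<t})$ satisfying (4), with $S_0=1$. Define a text-free system by setting $Y_t=1$ with probability

$$\frac{S_{t-1}-S_t}{S_{t-1}}\quad\text{if }T\ge t,\qquad\qquad \frac{m_t-S_{t-1}+S_t}{L_{t-1}-S_{t-1}}\quad\text{if }T<t,$$

where $0/0=0$. By (4), each numerator lies between zero and its denominator.

Suppose that at time $t-1$ the whole space has density $L_{t-1}$ and $\{T\ge t\}$ has density $S_{t-1}$. Then $\{Y_t=1\}$ has density $m_t$ and $\{T>t\}$ has density $S_t$. After the annotation, the whole space has density

$$(L_{t-1}-m_t)+m_t(1+\xi_t)=L_t.$$

By induction, the system has the required annotation law and event rate $1-\mathbb E_0S_M$.

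It remains to check (4) for the two extreme choices.

- The choice $S_t=(1-\sum_{u\le t}m_u)_+$ satisfies (4) because $\xi_u\ge-1$ implies $L_{t-1}-m_t\ge1-\sum_{u\le t}m_u$.
- For $S_t=\min_{u\le t}(L_{u-1}-m_u)$, the same bound on $\xi$ gives $S_{t-1}\le L_{t-1}$. Thus $S_{t-1}-S_t=(S_{t-1}-L_{t-1}+m_t)_+\le m_t$, and the other inequalities are immediate.

These choices attain the endpoints. Mixtures of the two systems attain the values between them. ∎

### B.2 Proof of Corollary 1

With $m_t=1/M$ and $S_t=1-t/M$, the construction above yields $P'$. The lower endpoint for this sequence is

$$\frac1M\Big(1+\mathbb E_0\max_{0\le j<M}W_j\Big),\qquad W_j=-\sum_{u\le j}\xi_u .$$

The Kac–Spitzer identity [19] states that a random walk with i.i.d. integrable increments satisfies $\mathbb E\max_{0\le j\le n}W_j=\sum_{j=1}^n\mathbb E(W_j)_+/j$. Here $\mathbb E_0(W_j)_+=\frac12\mathbb E_0|W_j|\le\chi\sqrt j/2$, so the expected maximum is at most $\chi\sqrt M$. ∎

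### B.3 Labels determined by the response

Take $2D$ strings, declare a uniformly random half harmful, and draw each response uniformly from the half indicated by $Y_t$. For each split, the label is a deterministic function of the response.

Except with probability $B^2/D$, the acquired responses can be coupled with draws made without replacement. Averaged over the split, those draws are uniformly random distinct strings, independent of the labels and annotations. Each of our lower bounds therefore holds for some split, up to an error in probability that vanishes as $D\to\infty$.

## Appendix C: Complete Threshold and Coverage Proofs

Throughout this appendix, implicit constants depend only on the judge, $c$, and $\eta$. In particular, $|\zeta_t|=O(M^{-1/2})$ and

$$\mathbb E[\zeta_t\mid\mathcal F_{t-1},Y_t]=\frac{Y_t}{\lambda},\qquad \mathbb E[\zeta_t^2\mid\mathcal F_{t-1},Y_t]=\frac{1+O(Y_t)}M.\tag{5}$$

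### C.1 The smoothing kernel

Define $F(s,z)=\int_0^zk(s,y)\,dy$ and $b=-k_z/k$. Subscripts $s$ and $z$ denote partial derivatives.

**Lemma 1.** *On $[0,1]\times\mathbb R$, the function $k$ is even in $z$, and $F$ and $b$ are odd and nondecreasing in $z$, with $F(s,\infty)=c$. All three functions are bounded and have bounded derivatives of every order. Moreover,*

$$k_s=\tfrac12k_{zz},\qquad F_s=\tfrac12F_{zz},\qquad b_s=\tfrac12b_{zz}-bb_z.$$

*Proof.* The function $k(s,\cdot)$ is the convolution of $\mathbf 1_{[-c,c]}$ with a logistic density and, for $s>0$, a normal density. It is therefore even, positive, and log-concave. It has integral $2c$ and solves the heat equation. Integrating that equation, with $k_z(s,0)=0$, gives the equation for $F$. Differentiating $(\log k)_s=(b^2-b_z)/2$ gives the equation for $b$.

Each derivative of the logistic density equals that density times a polynomial in $\tanh(z/(2\eta))$. Hence every ratio $(\partial_z^jk)/k$ is bounded. The heat equation converts $s$-derivatives into $z$-derivatives, and each derivative of $b$ is a polynomial in these ratios. ∎

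For $h\in\{k,F\}$, Taylor's theorem now gives, uniformly in $z$,

$$h(s_t,z+\zeta_t)-h(s_{t-1},z)=h_z\zeta_t+\tfrac12h_{zz}\Big(\zeta_t^2-\frac1M\Big)+O(M^{-3/2}),\tag{6}$$

with derivatives evaluated at $(s_{t-1},z)$. Taking $\mathbb E_0$ with $h=k$ shows that

$$\theta=1-k(1,0)+O(M^{-1/2}).$$

Also, $1-k(1,0)\to2\bar\Phi(c)$ as $\eta\to0$.

### C.2 The weighted event count

**Lemma 2.** *Let $d=d(X)\le M$, $\mu=P(T\le d)$, and $A=\sum_{t\le d}g_tY_t$. In every system,*

$$\mu\le\theta+\mathbb E[g_T\mathbf 1\{T\le d\}]\le\theta+\mathbb EA.\tag{7}$$

*For sufficiently large $M$, there is a number $K=c\lambda+O(1)$, independent of the system and of $d$, such that*

$$\mathbb EA^j\le j!\,K^j\mu\qquad\text{for all integers }j\ge1.\tag{8}$$

*Proof.* The event $\{T>t\}$ is determined by $(\mathcal F_{t-1},Y_t)$, and on it $Z_t$ has conditional law $Q_0$. Since $k$ is even, $g_{t+1}=k(s_t,R_{t-1}+\zeta_t)$. Thus $\mathbb E[(g_t-g_{t+1})\mathbf 1\{T>t\}]$ is at most the $t$-th summand in the definition of $\theta$. Summing over $t$ and using $g_1=k(1,0)$ gives

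$$\mathbb E[1-g_{\min(T,M+1)}]\le\theta .$$

Since $0\le g_t\le1$, writing $1=(1-g_T)+g_T$ on $\{T\le d\}$ proves (7).

For (8), monotonicity gives $F(s_t,R_t)\ge F(s_t,R_{t-1}+\zeta_t)$. Apply (5) and (6) with $h=F$, using $F_z=k$ and $|F_{zz}|=O(k)$. For a constant $C_1$,

$$\mathbb E[F(s_t,R_t)-F(s_{t-1},R_{t-1})\mid\mathcal F_{t-1},Y_t]\ge g_tY_t\Big(\frac1\lambda-\frac{C_1}M\Big)-C_1M^{-3/2}.$$

All values $F(s_t,R_t)$ lie in $[0,c]$. Summing over the turns after $t$ yields, for large $M$,

$$\mathbb E\Big[\sum_{u\ge t}g_uY_u\,\Big|\,\mathcal F_t\Big]\le1+\frac{c+C_1M^{-1/2}}{1/\lambda-C_1/M}=:K.\tag{9}$$

Applying (9) on each event $\{T=t\le d\}$ gives $\mathbb EA\le K\mu$.

The higher moments follow by Khasminskii's argument. We have

$$A^j\le j!\sum_{t_1\le\dots\le t_j\le d}\ \prod_{i=1}^jg_{t_i}Y_{t_i}.$$

Summing out $t_j,\dots,t_2$ in turn with (9) gives $\mathbb EA^j\le j!K^{j-1}\mathbb EA$. ∎

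### C.3 Proof of Theorem 2

**Upper bound.** Take $d=M$. By (1), $\mathbb EA=\chi^{-2}\mathbb E\sum_tg_t\xi_t$, which depends only on the annotation law. For equivalent $P$ and $P'$, Lemma 2 therefore gives

$$p(P')\le1-k(1,0)+c\lambda p(P)+O\big(M^{-1/2}+p(P)\big).\tag{10}$$

Let $M\to\infty$, then let $\eta\to0$, and optimize over $c$. This gives $\limsup_M\Psi_M(x/\lambda)\le\psi(x)$.

**Lower bound.** We construct pairs that nearly attain (10). All expectations in Steps 1–4 are under $\mathbb E_0$.

*Step 1: construction.* Set $a_0=1$ and

$$\sigma_t=a_{t-1}b_z(s_{t-1},R_{t-1}),\qquad m_t=\frac{\sigma_t}M,\qquad a_t=a_{t-1}-m_t.$$

For $M\ge\sup b_z$, we have $m_t\ge0$ and $a_t\in[0,1]$. Also $L_{t-1}-m_t\ge a_t\ge0$, so (2) holds. Theorem 1 gives equivalent systems with event rates $p'$ and $p$ satisfying

$$p'=\mathbb E_0(1-a_M),\qquad \lambda p\le\mathbb E_0\max_{0\le t\le M}(-N_t)+O(M^{-1/2}),\tag{11}$$

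where $N_t=\sum_{u\le t}\sigma_u\zeta_u$.

Define the operator $\mathcal L=-\partial_s+\frac12\partial_z^2-ab_z\partial_a$. For a function $h(s,z,a)$ with bounded derivatives, Taylor's theorem gives

$$h(s_t,R_{t-1}+\zeta_t,a_t)-h(s_{t-1},R_{t-1},a_{t-1})=h_z\zeta_t+\tfrac12h_{zz}\Big(\zeta_t^2-\frac1M\Big)+\frac{\mathcal Lh}M+O(M^{-3/2}).\tag{12}$$

By Lemma 1,

$$\mathcal L(ab)=0,\qquad \mathcal L(abF)=ab_zk=\mathcal L\big((1-a)k\big).\tag{13}$$

*Step 2: the smaller event rate.* Let $V_t=a_tb(s_t,R_t)$, so that $V_t\ge0$ and $V_0=0$. Replacing $R_{t-1}+\zeta_t$ by its absolute value can only increase $b$. Applying (12) to $h=ab$ therefore gives, uniformly in $t$,

$$V_t=N_t+N'_t+I_t+O(M^{-1/2}).$$

Here $I$ is nondecreasing, $N'$ is a martingale with increments $O(1/M)$, and both start at zero.

Since $V_t\ge0$, we have $-N_t\le I_M+\max_u|N'_u|+O(M^{-1/2})$. Doob's inequality gives $\mathbb E_0\max_u|N'_u|=O(M^{-1/2})$. Taking expectations at $t=M$ gives $\mathbb E_0I_M=\mathbb E_0V_M+O(M^{-1/2})$. By (11),

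$$\lambda p\le\mathbb E_0V_M+O(M^{-1/2}).\tag{14}$$

*Step 3: the larger event rate.* The function $abF-(1-a)k$ is even in $z$ and vanishes at $(s,z,a)=(1,0,1)$. By (13), it is annihilated by $\mathcal L$.

In the rest of this step and the next, unadorned $a,b,F,k$ denote values at $(0,R_M,a_M)$. Summing (12) gives

$$\mathbb E_0[(1-a)k]=\mathbb E_0[abF]+O(M^{-1/2}).\tag{15}$$

Likewise, (6) gives $\mathbb E_0k=k(1,0)+O(M^{-1/2})$. Write $1-a=(1-a)k+(1-k)-a(1-k)$ and use (11), (14), and (15):

$$p'-c\lambda p\ge1-k(1,0)-\mathbb E_0[ab(c-F)]-\mathbb E_0[a(1-k)]-O(M^{-1/2}).\tag{16}$$

*Step 4: the error terms.* We show that both expectations in (16) vanish when $M\to\infty$ and then $\eta\to0$.

We have $R_t=|W_t|$, where $W_0=0$, $W_t=W_{t-1}+\operatorname{sgn}(W_{t-1})\zeta_t$, and $\operatorname{sgn}(0)=1$. The increments of $W$ have conditional mean zero, conditional variance $1/M$, and size $O(M^{-1/2})$. By the martingale central limit theorem, $R_M$ converges in law to $|G|$.

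Direct calculation gives

$$k(0,z)=\frac{\sinh(c/\eta)}{\cosh(c/\eta)+\cosh(z/\eta)},\qquad b(0,z)=\frac{\eta^{-1}\sinh(z/\eta)}{\cosh(c/\eta)+\cosh(z/\eta)}.$$

As $\eta\to0$, we have $k(0,z)\to1$ and $b(0,z)\to0$ for $0\le z<c$, while $k(0,z)\to0$ for $z>c$. Also $b(0,c)F(0,c)\to\infty$.

Monotonicity of $b(0,\cdot)$ gives, for $z\ge0$,

$$b(0,z)\big(c-F(0,z)\big)\le\int_z^\infty b(0,y)k(0,y)\,dy=k(0,z).$$

The first expectation in (16) is thus at most $\mathbb E_0\min\{k,cb\}$. It vanishes in the iterated limit by dominated convergence.

For the second, $b(0,\cdot)F(0,\cdot)$ is nonnegative and nondecreasing on $[0,\infty)$, so

$$\mathbb E_0[a(1-k)]\le\mathbb E_0[(1-k)\mathbf 1\{R_M<c\}]+\frac{\mathbb E_0[abF]}{b(0,c)F(0,c)}.$$

The first term vanishes by dominated convergence. The second vanishes because (15) bounds its numerator by $1+O(M^{-1/2})$.

*Step 5: conclusion.* Fix $c>0$. By (16) and a diagonal choice of $\eta$, there are equivalent pairs, indexed by $M$, with

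$$p'_M\ge c\lambda p_M+2\bar\Phi(c)-o(1).$$

In particular, $\lambda p_M$ is bounded. Any limit point $(x^*,p^*)$ of $(\lambda p_M,p'_M)$ satisfies $p^*\ge cx^*+2\bar\Phi(c)$. By (10), it also satisfies $p^*\le c'x^*+2\bar\Phi(c')$ for every $c'>0$.

Hence $c$ minimizes the last expression, and differentiation gives $x^*=2\varphi(c)$ and $p^*=\psi(x^*)$. The whole sequence therefore converges to this point. Mixing both systems with a vanishing weight of the event-free system enforces $\lambda p_M\le x^*$.

This proves the lower bound for $0<x<\sqrt{2/\pi}$. Monotonicity of $\Psi_M$ gives it for larger $x$. ∎

### C.4 Proof of Theorem 3

Fix $\tau$ and take $d=\hat f_\tau(X)-1$ in Lemma 2, so that $\mu=\mu(\tau)$. Then

$$U(\tau)=\theta+A+D,\qquad D=\sum_{t\le d}g_t\Big(\frac{\xi_t}{\chi^2}-Y_t\Big).$$

A bar denotes an average over the $n$ conversations. By (1), $n\bar D$ is a sum of $nM$ martingale differences, each with conditional range at most $r$. By the Azuma–Hoeffding inequality, each of the events

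$$\pm\bar D>r\sqrt{M\ell/(2n)}$$

has probability at most $e^{-\ell}$.

**Validity.** We have $A\ge g_T\mathbf 1\{T\le d\}$, and the latter variable lies in $[0,1]$. By (7) and Hoeffding's inequality, $\theta+\bar A\ge\mu-\sqrt{\ell/(2n)}$ except with probability $e^{-\ell}$. Thus $\hat\mu(\tau)+\Delta\ge\mu(\tau)$ except with probability $2e^{-\ell}=\delta/|\mathcal T|$. A union bound proves validity.

**Part (a).** Since $\psi(x)<\alpha$, we can choose $c,\eta$ with $cx+1-k(1,0)<\alpha$. By (8), for $0<\gamma<1$,

$$\mathbb Ee^{\gamma A/K}\le\exp\Big(\frac{\mu\gamma}{1-\gamma}\Big).$$

Markov's inequality then gives

$$\bar A\le\frac{K\mu}{1-\gamma}+\frac{K\ell}{\gamma n}$$

except with probability $e^{-\ell}$. Take $\gamma=M^{-1/2}$. With probability at least $1-\delta$, every $\tau$ with $\mu(\tau)\le x/\lambda$ satisfies

$$\hat\mu(\tau)+\Delta\le cx+1-k(1,0)+O\Big(M^{-1/2}+\sqrt{\frac{M\ell}n}+\frac{M\ell}n\Big).$$

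This is below $\alpha$ when $B\ge CM^2\ell$ and both $C$ and $M$ are large enough.

**Part (b).** Since $\psi(x)>\alpha$, Theorems 1 and 2 give, for large $M$, equivalent text-free systems with $p(P)\le x/\lambda$ and $p(P')>\alpha$. A valid evaluator certifies $P'$ with probability at most $\delta$, and its output has the same law on $P$. ∎

## Appendix D: The Budget Lower Bound

*Proof of Theorem 4.* Fix $\alpha'\in(\alpha,1)$. Let $P'$ be the text-free system that has one uniformly placed harmful turn with probability $\alpha'$, and none otherwise. Then $m_t=\alpha'/M$ and $L_{t-1}-m_t\ge1-\alpha'$.

Suppose the evaluator acquires turn $t$ of some conversation. Given everything it has seen, the annotation has law $Q_0$ in the event-free system and law $(1+q\xi_t)Q_0$ in $P'$, where $q=m_t/L_{t-1}$.

For $y\ge-q$, we have $-\log(1+y)\le-y+y^2/(2(1-q))$. The Kullback–Leibler divergence of the first law relative to the second is therefore at most

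$$\frac{q^2\chi^2}{2(1-q)}=\frac{m_t^2\chi^2}{2L_{t-1}(L_{t-1}-m_t)}\le\frac{\alpha'^2\chi^2}{2(1-\alpha')^2M^2}.$$

By the chain rule, the divergence between the two transcript laws is at most $B$ times this bound.

Certification has probability at least $1/2$ in the event-free system and at most $\delta$ in $P'$. By data processing, the divergence is at least

$$\tfrac12\log\frac1\delta-\log2=\tfrac12\log\frac1{4\delta}.$$

Rearrange and let $\alpha'\downarrow\alpha$. ∎

## Appendix E: The Held-Out Judge

We prove the two directions of Theorem 5. Let $\mathsf T_J$ be the Chebyshev polynomial of degree $J$.

### E.1 Impossibility

The upper bound on $\varepsilon^*(B)$ is trivial if $\log B>M^{1/3}$. Otherwise, fix $u$ with $1-e^{-u}>\alpha$ and set

$$J=\lceil2\log(2B)\rceil,\qquad \beta_0=\frac uM,\qquad \beta=\frac{\sqrt J}{e\chi\sqrt M}.$$

For large $M$, we have $\beta_0<\beta\le1$.

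Let $y_0,\dots,y_J$ be the extremal points of $\mathsf T_J$, mapped affinely onto $[\beta_0,\beta]$. Lagrange interpolation gives weights $w_j$ of alternating sign such that $f(0)=\sum_jw_jf(y_j)$ for all polynomials of degree at most $J$. Taking $f=1$, and then the rescaled $\mathsf T_J$, gives

$$\sum_jw_j=1,\qquad \sum_j|w_j|=\mathsf T_J\Big(\frac{\beta+\beta_0}{\beta-\beta_0}\Big)=\cosh(2J\omega),$$

where $\tanh\omega=\sqrt{\beta_0/\beta}$. Writing $\delta_y$ for a point mass, the measures

$$\nu=\frac{\delta_0+\sum_j(w_j)_-\delta_{y_j}}{\cosh^2(J\omega)},\qquad \nu'=\frac{\sum_j(w_j)_+\delta_{y_j}}{\cosh^2(J\omega)}$$

are therefore probability measures with the same first $J$ moments.

Define text-free, open-loop systems $P$ and $P'$ by drawing $y$ from $\nu$ or $\nu'$, and then drawing i.i.d. Bernoulli$(y)$ labels. Their event rates satisfy

$$p(P')\ge1-e^{-u}>\alpha,\qquad p(P)\le\tanh^2(J\omega)\le\frac{J^2\beta_0}\beta=\frac{eu\chi J^{3/2}}{\sqrt M}.$$

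The annotation densities are the two mixtures of $\prod_t(1+y\xi_t)$. Products of the $\xi_t$ over distinct index sets are orthogonal under $\mathbb E_0$. The squared $L^2$ distance between the densities is thus at most

$$\sum_{j>J}\binom Mj(\chi\beta)^{2j}\le\sum_{j>J}\frac{(J/e^2)^j}{j!}\le\sum_{j>J}e^{-j}\le e^{-J}.$$

The total variation distance per conversation is at most $\frac12e^{-J/2}\le1/(4B)$. An evaluator touches at most $B$ conversations. If it is valid on $P'$, it therefore certifies $P$ with probability at most $\delta+1/4<1/2$. Hence $\varepsilon^*(B)\le p(P)$. ∎

### E.2 Attainability

Let $1\le J\le M^{1/3}$ be an integer. Set $w=(JM)^{-1/2}$, which is at most $1/2$ for $M\ge4$, and set $\rho=1-w$. Define

$$\Gamma=\mathsf T_J(2/\rho-1),\qquad \Pi(y)=\frac{\Gamma-\mathsf T_J(2y/\rho-1)}{\Gamma-1}=\sum_{j=0}^J\pi_jy^j.$$

Since $\mathsf T_J$ is convex on $[1,\infty)$ and $\mathsf T_J'(1)=J^2$, we have $\Gamma\ge1+2J^2w$. Thus $\Pi(1)=0$ and

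$$1\le\Pi(y)\le1+\frac1{J^2w}\le\frac{2\sqrt M}{J^{3/2}}\qquad\text{for }0\le y\le\rho.\tag{17}$$

The roots of $\mathsf T_J(2y/\rho-1)$ are positive, so its coefficients alternate in sign. Their absolute values sum to $\mathsf T_J(2/\rho+1)\le10^J$. Also $\Gamma\le10^J$, and hence $\sum_j|\pi_j|\le10^J\sqrt M$.

For one full conversation, define

$$\widetilde U=\sum_{j=0}^J\pi_j\prod_{t=1}^M\Big(1-(1-\rho^j)\frac{\xi_t}{\chi^2}\Big).$$

In an open-loop system, the factors of each product are independent given the labels, with means $\rho^{jY_t}$. The conditional mean of $\widetilde U$ is therefore $\Pi(\rho^{\sum_tY_t})$. By (17),

$$p(P)\le\mathbb E\widetilde U\le\frac{2\sqrt M}{J^{3/2}}\,p(P).$$

Let $v$ be the larger of the variances of $\xi_t/\chi^2$ under $Q_0$ and $Q_1$. Since $1-\rho^j\le Jw$, each factor has conditional second moment at most $1+vJ/M$. Minkowski's inequality gives

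$$\mathbb E\widetilde U^2\le M(100e^v)^J.$$

Now choose

$$J=\Big\lfloor\min\Big\{M^{1/3},\frac{\log B}{6\log(100e^v)}\Big\}\Big\rfloor ,$$

which is at least one for large $M$. Average $\widetilde U$ over $\lfloor B/M\rfloor$ conversations. Since $B\ge M^3$, the average has variance at most $2B^{-1/6}$.

Certify if the average is at most $\alpha/2$, and return the zero bound otherwise. For large $M$, Chebyshev's inequality shows that this rule is valid on open-loop systems. It also shows that the rule certifies with probability at least $1/2$ whenever $p(P)\le\alpha J^{3/2}/(8\sqrt M)$. This gives the matching lower bound on $\varepsilon^*(B)$. ∎
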